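\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\KL}[2]{\mathcal{D}(#1\,\|\,#2)}
\newcommand{\FI}[2]{\mathcal{I}(#1\,\|\,#2)}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\opt}{opt}

\title{Sampling by Optimization: Weak Tensorization, Constant-Round Approximation Schemes for Matroids, and Locality of the Tutte Polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the bases of a matroid can be sampled and counted, up to an arbitrarily small error per element, with a number of runs of the greedy algorithm that does not depend on the matroid. For a weighted matroid of rank $k$, we use $\poly(1/\epsilon)$ rounds of rank queries to approximate the partition function within a factor $e^{\epsilon k}$, and to output a random basis whose law has KL-divergence at most $\epsilon k$ from the target. The down-up random walk needs $\Omega(k)$ sequential steps for the same guarantee. More generally, for any $M^\natural$-concave log-density on subsets of $[n]$, error $\epsilon n$ is achieved with $\poly(1/\epsilon)$ calls to a linear optimization oracle. The algorithm is a diffusion on the weights whose drift is the current optimal set. Its analysis rests on a dimension-free entropy inequality that we call weak tensorization.

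As an application, we prove that the Tutte polynomial $T(x,y)$ is local in the region $x,y\ge 1$, $(x-1)(y-1)\le 1$. For every bounded-degree graph, and more generally every sparse integer matrix, $\frac1n\log T(x,y)$ is determined up to $\epsilon$ by the statistics of constant-radius neighborhoods. This extends Lyons's theorem on spanning trees to forests, connected subgraphs, and bases of sparse matrices.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\mu:2^{[n]}\to\R_{\ge0}$ be a nonzero density on subsets of $[n]$, with partition function $Z=\sum_S\mu(S)$ and distribution $\bar\mu=\mu/Z$. Our main example is a weighted matroid of rank $k$, where $\mu(B)=\prod_{i\in B}w_i$ on bases and $\mu=0$ elsewhere. Such a density is very easy to maximize. The greedy algorithm sorts the elements and keeps those at which the rank of the prefix increases, so it needs just one round of simultaneous rank queries \cite{KUW88}. We ask how much more it costs to sample from $\bar\mu$ and to estimate $Z$.

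Both tasks were first solved in polynomial time by Anari, Liu, Oveis Gharan, and Vinzant \cite{ALOV19}, using the log-concavity of the generating polynomial of $\mu$ \cite{AOV18}. Their algorithm is the down-up random walk, which exchanges one element per step. Following the entropy contraction of Cryan, Guo, and Mousa \cite{CGM21}, Anari, Liu, Oveis Gharan, Vinzant, and Vuong \cite{ALOVV21} proved that this walk mixes in $O(k\log k)$ steps, regardless of $n$, the weights, and the starting point. That bound is tight for the walk. Even a crude approximation takes $\Omega(k)$ steps, because a constant fraction of the starting basis has to be replaced.

Faster parallel samplers are known under additional assumptions. Some apply to spanning trees and arborescences \cite{AHSS21,AH26}. Others require a Dobrushin-type bound on influences \cite{LY22}, or an oracle that already counts \cite{ABTV23,AHLVXY23,AGR24}. Neither is available for general matroids, and parallel reductions from counting to sampling \cite{HKLYZ26} inherit the depth of the sampler.

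Another line of work tries to count and sample by optimizing randomly perturbed weights \cite{BS07,PY11,HJ12}. This is fast, but it is biased. For example, a triangle with one doubled edge has five spanning trees, and the $24$ orders of its edges cannot be split evenly among them. On a direct sum of such graphs, the greedy basis of a random order is therefore at KL-divergence $\Omega(k)$ from uniform. The entropy relaxation of \cite{AOV18} likewise loses a factor $2^{\Theta(k)}$ in $Z$.

We show that the bias per element can be made arbitrarily small by feeding the optimal set back into the weights a constant number of times. Say that $\mu$ has the \emph{exchange property} if for all $S,T\subseteq[n]$ and $i\in T\setminus S$,
\begin{equation}\label{eq:exchange}
\mu(S)\mu(T)\le\max\Big\{\mu(S+i)\mu(T-i),\ \max_{j\in S\setminus T}\mu(S+i-j)\mu(T-i+j)\Big\}.
\end{equation}
This says that $\log\mu$ is $M^\natural$-concave \cite{Mur03}. For densities on sets of one size, it is the $1$-exchange property of \cite{ALOVV21}. It holds for the weighted bases, independent sets, and spanning sets of any matroid, for valuated matroids, and for random cluster models with cluster weight at most $1$. An \emph{optimization oracle} takes $h\in\R^n$ and returns the value and a maximizer of
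\[ \Phi(h):=\max_S\Big\{\log\mu(S)+\sum_{i\in S}h_i\Big\}. \]
For weighted matroids, this oracle is the greedy algorithm.

\begin{theorem}\label{thm:main}
Let $\mu:2^{[n]}\to\R_{\ge0}$ have the exchange property, and let $\epsilon\in(0,1/2)$. There is a randomized algorithm that makes $\poly(1/\epsilon)$ calls to the optimization oracle, does $O(n)$ additional operations per call, and outputs a set $\hat S$ and a number $\hat Z$ with
\[ \KL{\law(\hat S)}{\bar\mu}\le\epsilon n\qquad\text{and}\qquad \E\big|\log\hat Z-\log Z\big|\le\epsilon n. \]
\end{theorem}

The number of calls depends on $\epsilon$ alone, and it has to be polynomial in $1/\epsilon$.\footnote{Take $n=2k=\Theta(\log(1/\epsilon))$ with $\binom nk\ge1/\epsilon$, and a family of at least $\binom nk/n$ sets of size $k$, no two of which differ by one exchange \cite{GS80}. Removing any subfamily from the bases of the uniform matroid leaves a matroid. Removing a random $O(\epsilon n^2)$ fraction of the family lowers $\log Z$ by $20\epsilon n$, but invalidates the answer to a given call with probability only $O(\epsilon n^2)$.} The algorithm runs the following process, which we call the \emph{greedy diffusion}. Its parameters $R,\alpha,c,\gamma$ depend only on $\epsilon$. Start from $y\sim\mathcal N(-R\one,I)$ and repeat:
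\begin{enumerate}
\item Call the oracle at $h=\alpha y_+-c\one$, where $y_+$ is the positive part of $y$, to get a set $S$. Let $\chi$ be the indicator vector of $\{i\in S: y_i>0\}$.
\item Replace $y$ by $e^{-\gamma}y+(1-e^{-\gamma})(\alpha\chi-R\one)+\sqrt{1-e^{-2\gamma}}\,g$, where $g\sim\mathcal N(0,I)$.
\end{enumerate}

An error of $\epsilon n$ says little when $k\ll n$. Our next result removes the dependence on $n$ for matroids.

\begin{theorem}\label{thm:matroid}
Let $\mu$ be the density of a weighted matroid of rank $k$ on $[n]$, with arbitrary positive weights, and let $\epsilon\in(0,1/2)$. There is a randomized algorithm that uses $\poly(1/\epsilon)$ rounds of rank queries, $nk\cdot\poly(1/\epsilon)$ queries in total, and outputs a basis $\hat B$ and a number $\hat Z$ with
\[ \KL{\law(\hat B)}{\bar\mu}\le\epsilon k\qquad\text{and}\qquad \E\big|\log\hat Z-\log Z\big|\le\epsilon k. \]
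\end{theorem}

To our knowledge, no algorithm with $o(k)$ rounds was known for either guarantee, even for a small fixed $\epsilon$. Taking the median of parallel runs gives a $(1+\epsilon)^k$-approximation of $Z$ with high probability. For a matroid given by a matrix, the parallel time is polynomial in $1/\epsilon$ and the logarithm of the input size, because rank is in NC \cite{Mul87}. In the unweighted case, the first guarantee says that $\hat B$ has entropy at least $\log Z-\epsilon k$. By Theorem~\ref{thm:cgm} below, it also implies that $j$ random elements of $\hat B$ are within total variation distance $\sqrt{j\epsilon}$ of $j$ random elements of a true sample.

These guarantees are weaker than closeness of the whole basis in total variation. That requires $\epsilon\ll1/k$, and in this range our polynomial, which we have not optimized, is much worse than the bound of \cite{ALOVV21}.

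A number of rounds that does not grow with the instance also has structural consequences. The Tutte polynomial of a matroid of rank $k$ is given by
\[ T(1+p,1+q)=\sum_{S\subseteq[n]}p^{\,k-\rank(S)}q^{\,|S|-\rank(S)},\qquad 0^0:=1. \]
For a connected graph, $T(1,1)$, $T(2,1)$, and $T(1,2)$ count spanning trees, forests, and connected spanning subgraphs. Lyons \cite{Lyo05} proved that the exponential growth rate of the number of spanning trees is determined by local statistics of the graph. His proof uses the matrix-tree theorem, which has no counterpart for the other two counts. Bencs and Csikv\'ari \cite{BC22} determined the growth rate of the number of forests for regular graphs of large girth.

Call an integer matrix \emph{$d$-sparse} if every row and column has $\ell_1$-norm at most $d$. View it as a bipartite graph on its rows and columns, whose edges are labeled by the nonzero entries. Let $N_r(e)$ be the isomorphism type of the radius-$r$ ball rooted at column $e$.

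\begin{theorem}\label{thm:local}
Fix $d\ge1$, $\epsilon>0$, and $p,q\ge0$ with $pq\le1$. There are a radius $r$ and a function $\varphi$ such that, for every $d$-sparse integer matrix with $n$ columns, the Tutte polynomial of its column matroid over $\mathbb Q$ satisfies
\[ \Big|\log T(1+p,1+q)-\sum_{e=1}^n\varphi(N_r(e))\Big|\le\epsilon n. \]
In particular, $\frac1{|V|}\log T(1+p,1+q)$ converges along every Benjamini--Schramm convergent sequence of bounded-degree graphs.
\end{theorem}

Thus the logarithm of the number of forests, or of connected spanning subgraphs, of a bounded-degree graph can be estimated within $\epsilon|V|$ by inspecting a constant number of vertices. The case $p=q=0$ also goes beyond determinants. For the boundary matrix of a simplicial complex, a determinant counts higher-dimensional trees weighted by their squared torsion \cite{Kal83}, whereas $T(1,1)$ counts them without weights.

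\subsection{Techniques}

The obstacle to updating many elements at once is that being spanned is a fragile condition. In a uniform matroid, adding one element to a set can change the status of every other element. A typical sample sits exactly at such a boundary.

We therefore work with weights instead of sets. Let $y$ be a noisy observation of a sample $S\sim\bar\mu$. The density of $y$ is a sum over $S$, which we cannot compute, so we replace the sum by its largest term. For small noise, this changes the total mass by a factor of at most $e^{\epsilon n}$. The gradient of the new log-density is given by one oracle call, and the greedy diffusion is its discretized Langevin dynamics. For uniform matroids it is a rank-based diffusion, in the spirit of the Atlas model \cite{BFK05}.

The drift is discontinuous, but the exchange property makes it stable. Element $i$ is in the optimal set when $y_i$ exceeds a threshold determined by the other coordinates, and this threshold is $1$-Lipschitz in $\ell_\infty$. A short step can only affect elements that are near their thresholds, and the Fisher information bounds the number of those. Combined with the interpolation argument of Vempala and Wibisono \cite{VW19}, this allows a step size independent of $n$.

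To get convergence in time independent of $n$, we prove weak tensorization (Lemma~\ref{lem:tensor}): if the one-coordinate conditionals of a distribution are nearly correct on average, then its KL-divergence per coordinate is small. This yields a weak log-Sobolev inequality, in a sense similar to \cite{CGG07}. For the proof, we view each $y_i$ as the top point of a Poisson process. The resulting point process is a limit of distributions with log-concave generating polynomials, so thinning it contracts entropy, as in the field dynamics of \cite{CFYZ21}. We then bound the entropy lost in a light thinning by one-coordinate terms, plus an error that measures how far the thresholds move. A threshold that moves must pass over other weights, and each such event changes the optimal set. Since deleting a point causes at most one exchange, the error is small.

Theorem~\ref{thm:matroid} follows by shrinking the ground set to $k\cdot\poly(1/\epsilon)$ elements. This is a form of the domain sparsification of \cite{AD20}, in which one run of the greedy algorithm replaces the estimates of the marginals; see also \cite{Kar98}. Theorem~\ref{thm:local} follows because the greedy basis of a sparse integer matrix can be approximated locally. That step adapts the integrality argument of L\"uck \cite{Luc94}, which Elek \cite{Ele10} used to test Betti numbers.

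\subsection{Structure of the Paper}

Section~\ref{sec:prelim} collects background. Section~\ref{sec:diffusion} proves Theorem~\ref{thm:main} assuming weak tensorization, which is established in Section~\ref{sec:tensor}. Sections~\ref{sec:matroid} and~\ref{sec:local} prove Theorems~\ref{thm:matroid} and~\ref{thm:local}, and can be read independently of each other.

\section{Preliminaries}\label{sec:prelim}

We write $h(S)=\sum_{i\in S}h_i$ and $w^S=\prod_{i\in S}w_i$, and use $\vee$ and $\wedge$ for maximum and minimum. Products and inequalities between vectors are coordinatewise. Our algorithms use real arithmetic and can draw Gaussian, exponential, and Poisson variables.

\subsection{Entropy}

The KL-divergence and the relative Fisher information are
\[ \KL{\nu}{\pi}=\E_\nu\log\frac{d\nu}{d\pi},\qquad \FI{\nu}{\pi}=\E_\nu\Big\|\nabla\log\frac{d\nu}{d\pi}\Big\|_2^2. \]
If $\nu,\pi$ are two laws for the same random variables, $\D_{\nu\|\pi}(X\mid X')$ denotes the $\nu$-average of the KL-divergence between the two conditional laws of $X$ given $X'$. We use the chain rule, data processing, Pinsker's inequality, and the variational formulas
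\begin{equation}\label{eq:dv}
\log\E_\pi e^g=\sup_\nu\{\E_\nu g-\KL{\nu}{\pi}\},\qquad \KL{\nu}{\pi}=\sup_{g\text{ bounded}}\{\E_\nu g-\log\E_\pi e^g\}.
\end{equation}
If $X_1,\dots,X_n$ are independent under $\pi$, then entropy tensorizes:
\begin{equation}\label{eq:product}
\KL{\nu}{\pi}\le\sum_i\D_{\nu\|\pi}(X_i\mid X_{-i}).
\end{equation}
See \cite[Chapter 4]{BLM13} for these facts. The next one combines the Bakry--\'Emery criterion with the Holley--Stroock perturbation lemma.

\begin{proposition}[see \cite{BGL14}]\label{prop:lsi}
Let $\pi\propto e^{-U+W}$ be a probability density on $\R$, where $U$ is $\frac12$-strongly convex and $0\le W\le b$. Then $\KL{\nu}{\pi}\le e^b\,\FI{\nu}{\pi}$ for every smooth density $\nu$.
\end{proposition}

\subsection{The Exchange Property}

Let $\mu$ have the exchange property. Let $S(h)$ be the maximizer in $\Phi(h)$, with ties broken in favor of the largest $\sum_{i\in S}2^i$. Define the \emph{threshold} $\theta_i=\Phi_i^0-\Phi_i^1$, where
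\[ \Phi_i^0(h)=\max_{S\not\ni i}\{\log\mu(S)+h(S)\},\qquad \Phi_i^1(h)=\max_{S\ni i}\{\log\mu(S)+h(S-i)\}. \]
These functions do not depend on $h_i$, and $\Phi=\Phi_i^0\vee(\Phi_i^1+h_i)$. If $i$ lies in all or in none of the sets in the support of $\mu$, then $\theta_i$ is identically $-\infty$ or $+\infty$. Otherwise it is finite. The following facts are standard in discrete convex analysis, and we include their short proofs.

\begin{lemma}\label{lem:stable}
Let $h,h'\in\R^n$.
\begin{enumerate}
\item[(a)] If $\theta_i$ is finite, then $\theta_i(h)-\theta_i(h')\le\max_j(h_j-h'_j)_+$.
\item[(b)] If $h,h'$ differ only in coordinate $i$, then $S(h)$ and $S(h')$ differ in at most one element other than $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $S$ attain $\Phi_i^0(h)$ and let $T$ attain $\Phi_i^1(h')$. By \eqref{eq:exchange}, we can move $i$ from $T$ to $S$, and possibly one element $j$ from $S$ to $T$, to get sets with $\mu(S')\mu(T')\ge\mu(S)\mu(T)$. Using $S'$ in $\Phi_i^1(h)$ and $T'$ in $\Phi_i^0(h')$ gives
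\[ \Phi_i^1(h)+\Phi_i^0(h')\ge\Phi_i^0(h)+\Phi_i^1(h')-\max_j(h_j-h_j')_+. \]

For (b), add a tiny positive multiple of $(2^j)_j$ to both vectors, so that $S=S(h)$ and $T=S(h')$ become the unique maximizers. If they agree on $i$, they are equal. Otherwise assume by symmetry that $i\in T\setminus S$, and form $S',T'$ as above. Since $h(T')+h'(S')=h(S)+h'(T)$, the set $T'$ is a maximizer for $h$. Hence $T'=S$.
\end{proof}

The class of $M^\natural$-concave set functions is closed under adding linear functions, direct sums, fixing a set of elements to be present, and restricting to sets of one size. It is also closed under induction through a weighted bipartite graph: if $f$ is $M^\natural$-concave on the right side, then so is
\[ A\mapsto\max\{f(S)+\text{weight}(M): M\text{ matches a subset of }A\text{ onto }S\} \]
on the left side. See \cite[Chapters 6 and 9]{Mur03} and \cite{MS18}. We need the following consequence.

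\begin{proposition}\label{prop:cloud}
Let each element of a finite set $U$ have a label in $[n]$ and a value in $\R_{\ge0}$. For $A\subseteq U$, let $v^A_i$ be the largest value of an element of $A$ with label $i$, or $0$ if there is none. Then for all $h\in\R^n$ and $d\le|U|$, the density $A\mapsto e^{\Phi(h+v^A)}$ on $\binom Ud$ has the exchange property.
\end{proposition}

\begin{proof}
Add to $U$ one new element of value $0$ for each label. Join every element to its label by an edge whose weight is its value. Induce $S\mapsto\log\mu(S)+h(S)$ through this graph, fix the new elements to be present, and restrict to $d$-subsets of $U$.
\end{proof}

\subsection{Log-Concave Polynomials}

A distribution $\pi$ on $\binom Ud$ is called log-concave if its generating polynomial $\sum_A\pi(A)z^A$ is log-concave on $\R_{>0}^U$. We use two results about such distributions.

\begin{theorem}[\cite{BH20}]\label{thm:bh}
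A distribution on $\binom Ud$ with the exchange property is log-concave.
\end{theorem}

\begin{theorem}[\cite{CGM21}]\label{thm:cgm}
Let $\pi$ be a log-concave distribution on $\binom Ud$, and let $P_j$ be the operator that keeps a uniformly random $j$-subset. Then $\KL{\nu P_j}{\pi P_j}\le\frac jd\,\KL{\nu}{\pi}$ for every $\nu$.
\end{theorem}

\section{Analysis of the Greedy Diffusion}\label{sec:diffusion}

In this section we prove Theorem~\ref{thm:main}. Fix $\epsilon\in(0,1/2)$. Let $R=\sqrt{2\log(8/\epsilon)}$, let $\rho$ be the density of $\mathcal N(-R,1)$, and set
\[ a=3R,\qquad c=\log\E_{u\sim\rho}\,e^{au_+}. \]
Then $3R^2/2\le c\le O(R^2)$. Throughout this section and the next, $C\ge1$ denotes a quantity that depends only on $\epsilon$ and is at most $e^{O(R^2)}=\poly(1/\epsilon)$. It may change from line to line.

For $\alpha\ge0$ and $y\in\R^n$ define
\[ F_\alpha(y)=\Phi(\alpha y_+-c\one),\qquad \psi(\alpha)=\log\E_{\rho^{\otimes n}}e^{F_\alpha},\qquad \pi_\alpha=e^{F_\alpha-\psi(\alpha)}\rho^{\otimes n}. \]
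The function $\psi$ is convex and nondecreasing, because $F_\alpha(y)$ is so as a function of $\alpha$. Also $\psi(0)=\Phi(-c\one)$, and
\begin{equation}\label{eq:range}
\psi(0)\le F_\alpha(y)\le\psi(0)+\alpha\sum_i(y_i)_+.
\end{equation}

Given $\alpha\in(0,a]$, let $\chi(y)$ be the indicator vector of $\{i\in S(\alpha y_+-c\one):y_i>0\}$, and let
\[ t_i(y)=\tfrac1\alpha\big(\theta_i(\alpha y_+-c\one)+c\big)_+\in[0,\infty]. \]
Lemma~\ref{lem:stable} gives the following properties.
\begin{enumerate}
\item[(P1)] The function $t_i$ does not depend on $y_i$. It is either identically $\infty$, or nondecreasing and $1$-Lipschitz in $\ell_\infty$.
\item[(P2)] As a function of $y_i$, $F_\alpha(y)$ equals $\alpha(y_i-t_i(y))_+$ plus a constant. Moreover $\chi_i(y)=1$ if $y_i>t_i(y)$, and $\chi_i(y)=0$ if $y_i<t_i(y)$.
\item[(P3)] Changing one coordinate of $y$ changes at most two coordinates of $\chi(y)$.
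\end{enumerate}
In particular, for almost every $y$, the vector $\chi(y)$ does not depend on how the oracle breaks ties, and $\nabla\log\pi_\alpha(y)=-(y+R\one)+\alpha\chi(y)$. Under $\pi_\alpha$, the conditional density of $y_i$ given $y_{-i}$ is $q_{t_i(y)}$, where
\[ q_t(u)\propto\rho(u)e^{\alpha(u-t)_+}. \]

We will show that the greedy diffusion approaches $\pi_\alpha$, even with a slightly faulty oracle.

\begin{lemma}\label{lem:converge}
For every $\xi\in(0,1)$ there are $\gamma,\zeta>0$ and $N\le(C/\xi)^{O(1)}$, depending only on $\epsilon$ and $\xi$, such that for every $\alpha\in(0,a]$ the law $\nu$ of the greedy diffusion after $N$ steps satisfies $\KL{\nu}{\pi_\alpha}\le\xi n$. This remains true if the diffusion uses, in place of $\chi$, any measurable $\tilde\chi:\R^n\to\{0,1\}^n$ with $\|\tilde\chi-\chi\|_1\le\zeta n$ almost everywhere.
\end{lemma}

We first deduce the theorem.

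\begin{proof}[Proof of Theorem~\ref{thm:main} assuming Lemma~\ref{lem:converge}]
By the choice of $c$,
\[ Q(S,y)=\bar\mu(S)\prod_{i\in S}e^{a(y_i)_+-c}\prod_{i=1}^n\rho(y_i) \]
is a probability density whose $S$-marginal is $\bar\mu$. It satisfies $\max_SQ(S,y)=e^{\psi(a)}\pi_a(y)/Z$. Given $S$, the coordinates of $y$ are independent under $Q$. For $i\notin S$ we have $y_i>0$ with probability at most $e^{-R^2/2}=\epsilon/8$, and for $i\in S$ we have $y_i\le0$ with probability at most $e^{-c}\le\epsilon/8$. So the event $S=\{i:y_i>0\}$ has probability at least $(1-\epsilon/8)^n$. The integral of $\max_SQ(S,y)$ lies between this probability and $1$. Therefore
\begin{equation}\label{eq:soft}
0\le\log Z-\psi(a)\le\epsilon n/4.
\end{equation}

\emph{Sampling.} Run the diffusion with $\alpha=a$ and $\xi=\epsilon/2$ to get $Y\sim\nu$. Output the oracle's answer $\hat S$ at $aY_+-c\one$, which maximizes $Q(\cdot,Y)$. By data processing,
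\[ \KL{\law(\hat S)}{\bar\mu}\le\E\log\frac{\nu(Y)}{Q(\hat S,Y)}=\KL{\nu}{\pi_a}+\log Z-\psi(a)\le\epsilon n. \]

\emph{Counting.} For an integer $L$, let $\alpha_j=ja/L$ and $\Delta_j=\psi(\alpha_j)-\psi(\alpha_{j-1})$. These increments are nonnegative and nondecreasing in $j$. For $j=1,\dots,L$, run the diffusion with $\alpha=\alpha_j$ to get $Y^j$. Let $H_j(y)=\frac aL\langle y,\chi(y)\rangle$, with $\chi$ defined using $\alpha_j$, and output
\begin{equation}\label{eq:estimator}
\log\hat Z=\Phi(-c\one)+\sum_{j=1}^LH_j(Y^j).
\end{equation}
The optimal set for $\alpha_j$ is a candidate for $\alpha_{j\pm1}$, so $F_{\alpha_{j\pm1}}\ge F_{\alpha_j}\pm H_j$. Thus, under $\pi_{\alpha_j}$, both $e^{H_j-\Delta_{j+1}}$ and $e^{\Delta_j-H_j}$ have expectation at most $1$. Applying \eqref{eq:dv} to $g=\max\{0,H_j-\Delta_{j+1},\Delta_j-H_j\}$ gives $\E g(Y^j)\le\xi n+\log3$, and hence
\[ \E|H_j(Y^j)-\Delta_j|\le\Delta_{j+1}-\Delta_j+\xi n+2. \]
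By \eqref{eq:range}, $L\Delta_{L+1}\le\psi(2a)-\psi(0)\le Cn$. Summing over $j$ and using \eqref{eq:soft},
\[ \E|\log\hat Z-\log Z|\le Cn/L+L\xi n+2L+\epsilon n/4. \]
With $L=\lceil4C/\epsilon\rceil$ and $\xi=\epsilon/(4L)$, this is at most $\epsilon n$ whenever $n\ge8L/\epsilon$. For smaller $n$, apply the estimator to the product of $\lceil8L/\epsilon\rceil$ copies of $\mu$, and divide $\log\hat Z$ by the number of copies.
\end{proof}

The main ingredient in Lemma~\ref{lem:converge} is the following substitute for \eqref{eq:product}. We prove it in Section~\ref{sec:tensor}.

\begin{lemma}[Weak tensorization]\label{lem:tensor}
Let $\alpha\in(0,a]$, and let $\nu$ be a law for $Y\in\R^n$ with $\KL{\nu}{\pi_\alpha}<\infty$. Then
\[ \KL{\nu}{\pi_\alpha}\le C\big(\mathcal E+\sqrt{n\mathcal E}\big),\qquad\text{where }\ \mathcal E=\sum_i\D_{\nu\|\pi_\alpha}(Y_i\mid Y_{-i}). \]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:converge}]
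Write $\pi=\pi_\alpha$. The iterates of the algorithm are the values, at multiples of $\gamma$, of the process
\[ dY_s=\big(-(Y_s+R\one)+\alpha\tilde\chi(Y_{s_0})\big)ds+\sqrt2\,dW_s,\qquad s_0=\gamma\lfloor s/\gamma\rfloor,\qquad Y_0\sim\rho^{\otimes n}, \]
where $W$ is a Brownian motion. Let $\nu_s$ be the density of $Y_s$, and put $D_s=\KL{\nu_s}{\pi}$ and $I_s=\FI{\nu_s}{\pi}$. By \eqref{eq:range}, $D_0\le cn$. The vector $Y_s+R\one$ is a standard Gaussian plus a vector in $[0,\alpha]^n$. So each coordinate of the drift, and of $\nabla\log\pi(Y_s)$, has expected absolute value at most $1+a$.

\emph{Entropy decay.} Within a step, $\nu_s$ is a finite sum of Ornstein--Uhlenbeck evolutions, one for each value of $\tilde\chi$, of bounded functions with Gaussian tails. Hence $D_s$ is continuous, and $\nu_s$ is smooth and rapidly decaying for $s>s_0$. It satisfies the Fokker--Planck equation
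\[ \partial_s\nu_s=\nabla\cdot\Big(\nu_s\Big(\nabla\log\frac{\nu_s}{\pi}-v_s\Big)\Big),\qquad v_s(y)=\alpha\,\E[\tilde\chi(Y_{s_0})-\chi(y)\mid Y_s=y]. \]
Since $F_\alpha$ is Lipschitz, we may integrate by parts as in \cite{VW19}:
\begin{equation}\label{eq:decay}
\frac{dD_s}{ds}=-I_s+\E_{\nu_s}\Big\langle v_s,\nabla\log\frac{\nu_s}{\pi}\Big\rangle\le-\frac{I_s}2+\frac{a^2}2\Big(\zeta n+\E\|\chi(Y_{s_0})-\chi(Y_s)\|_1\Big).
\end{equation}

\emph{Stability of the drift.} Let $\gamma\le1$ and $\delta=\gamma^{1/4}$. Call a coordinate \emph{fast} if it moves by more than $\delta$ between times $s_0$ and $s$. By Markov's inequality, the expected number of fast coordinates is at most $n(\sqrt{2\gamma}+(1+a)\gamma)/\delta\le C\delta n$.

Pass from $Y_{s_0}$ to $Y_s$ by changing the fast coordinates first. By (P3), each of them changes at most two coordinates of $\chi$. The remaining change has $\ell_\infty$-norm at most $\delta$. By (P1) and (P2), it can affect $\chi_i$ only if $|Y_{s,i}-t_i(Y_s)|\le2\delta$.

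A smooth probability density $f$ on $\R$ satisfies $\sup f\le\int|f'|$. Apply this to the conditional density of $Y_{s,i}$ given the other coordinates, which determine $t_i(Y_s)$. We get
\[ \sum_i\P\big[|Y_{s,i}-t_i(Y_s)|\le2\delta\big]\le4\delta\sum_i\E_{\nu_s}|\partial_i\log\nu_s|\le4\delta\big(\sqrt{nI_s}+(1+a)n\big). \]
Altogether $\E\|\chi(Y_{s_0})-\chi(Y_s)\|_1\le C\delta(n+I_s)$. If $\delta$ is a small enough inverse polynomial in $1/\epsilon$, then \eqref{eq:decay} becomes
\begin{equation}\label{eq:decay2}
\frac{dD_s}{ds}\le-\frac{I_s}4+C(\delta+\zeta)n.
\end{equation}

\emph{Convergence.} Let $f(u)$ equal $0$ for $u\le0$, $u^2/4$ for $0\le u\le2\alpha$, and $\alpha u-\alpha^2$ for $u\ge2\alpha$. Then $f''\le1/2$ and $0\le\alpha u_+-f(u)\le\alpha^2$. So Proposition~\ref{prop:lsi} applies to every $q_t$, with $U(u)=(u+R)^2/2-f(u-t)$ and $b=a^2$. Using it in each coordinate shows that the quantity $\mathcal E$ of Lemma~\ref{lem:tensor} is at most $e^{a^2}I_s$. Hence
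\[ D_s\le C_1\big(I_s+\sqrt{nI_s}\big) \]
for some $1\le C_1\le\poly(1/\epsilon)$. Put $\kappa=(\xi/2C_1)^2$. Whenever $D_s\ge\xi n$, we have $I_s\ge\kappa n$. Choose $\delta$ and $\zeta$ so that the last term of \eqref{eq:decay2} is at most $\kappa n/8$. Then $D_s$ decreases at rate at least $\kappa n/8$ whenever it is at least $\xi n$. So $D_s\le\xi n$ for all $s\ge8c/\kappa$, and we can take $N=\lceil8c/(\kappa\gamma)\rceil$.
\end{proof}

\section{Weak Tensorization}\label{sec:tensor}

In this section we prove Lemma~\ref{lem:tensor}. Fix $\alpha\in(0,a]$, and write $F=F_\alpha$ and $\pi=\pi_\alpha$.

Let $m$ be the finite measure on $(0,\infty)$ with density $m(u)=\rho(u)/\int_{-\infty}^u\rho$, so that $m\le2\rho$. Given $Y\in\R^n$, we generate finite sets $\omega_i\subset(0,\infty)$, independently for each $i$. If $Y_i\le0$, then $\omega_i=\emptyset$. Otherwise $\omega_i$ consists of $Y_i$ and a Poisson process of intensity $m$ on $(0,Y_i)$.

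For $u\ge0$ we have $\exp(-\int_u^\infty m)=\int_{-\infty}^u\rho$. So if $Y\sim\rho^{\otimes n}$, then the $\omega_i$ are independent Poisson processes of intensity $m$. We regard them as one Poisson process $\omega$ on $[n]\times(0,\infty)$, whose intensity we call $m_n$. Since $F(Y)$ depends only on $Y_+$, it is a function $G(\omega)$. If instead $Y\sim\pi$, the law $\Pi$ of $\omega$ is this Poisson law reweighted by $e^G$.

\begin{lemma}\label{lem:thin}
Let $\eta\in(0,1)$, and let $P$ be the operator that deletes each point independently with probability $\eta$. For every law $\Lambda$ on configurations,
\[ \KL{\Lambda P}{\Pi P}\le(1-\eta)\,\KL{\Lambda}{\Pi}. \]
\end{lemma}

\begin{proof}
By \eqref{eq:dv}, the claim is equivalent to the statement that, for every bounded measurable $g$,
\begin{equation}\label{eq:dual}
(1-\eta)\log\E_\Pi\,e^{Pg/(1-\eta)}\le\log\E_\Pi\,Pe^g.
\end{equation}
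On $d$-subsets of a finite set, $P$ is the mixture of the operators $P_j$ with $j\sim\mathrm{Bin}(d,1-\eta)$. By Theorem~\ref{thm:cgm} and convexity, the claim, and hence \eqref{eq:dual}, holds with any log-concave distribution in place of $\Pi$. We now pass to the limit.

Let $b$ be the total mass of $m_n$, and fix an integer $d>b$. Draw $u_1,\dots,u_N$ independently from the probability measure $m_n/d+(1-b/d)\delta_{(1,0)}$ on $[n]\times[0,\infty)$. Each $u_j$ has a label and a value. Extend $G$ and $g$ by ignoring points of value $0$. By Proposition~\ref{prop:cloud}, with the values scaled by $\alpha$, and by Theorem~\ref{thm:bh}, the distribution on $A\in\binom{[N]}d$ proportional to $\exp G(\{u_j:j\in A\})$ is log-concave. So it satisfies \eqref{eq:dual}.

Each expectation in \eqref{eq:dual} is now a ratio of two U-statistics, whose kernels are integrable by \eqref{eq:range}. Let $N\to\infty$. By the law of large numbers for U-statistics, \eqref{eq:dual} holds for $d$ independent points reweighted by $e^G$. Before reweighting, the points of positive value have density
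\[ e^b\,\frac{d(d-1)\cdots(d-j+1)}{d^j}\Big(1-\frac bd\Big)^{d-j} \]
with respect to the Poisson law, on configurations of size $j$. This is at most $e^b$ and tends to $1$ as $d\to\infty$. Dominated convergence gives \eqref{eq:dual} for $\Pi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tensor}]
Fix $\eta\in(0,1/2]$. Generate $\omega$ from $Y$ as above, and obtain $\omega'$ from $\omega$ by applying $P$. Let $X_i=(Y_i,\omega_i)$, and let $T_i$ be the largest point of $\omega_i'$, or $0$ if there is none. We consider these variables under three laws for $Y$, namely $\nu$, $\pi$, and $\rho^{\otimes n}$, and abbreviate the last to $\rho$. Unmarked expectations and probabilities refer to $\nu$. The chain rule and Lemma~\ref{lem:thin} give
\begin{equation}\label{eq:lost}
\eta\,\KL{\nu}{\pi}\le\D_{\nu\|\pi}(X\mid\omega').
\end{equation}

\emph{Splitting into coordinates.} We have $0\le T\le Y_+$. Raise the coordinates of $T$ to those of $Y_+$, one at a time. By (P2), raising coordinate $i$ increases $F$ by $\alpha(Y_i-T_i\vee t)_+$, where $t$ is the current value of $t_i$. By (P1), $t_i(T)\le t\le t_i(Y)$. Hence
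\begin{equation}\label{eq:sandwich}
\sum_i\alpha\big(Y_i-T_i\vee t_i(Y)\big)_+\le F(Y)-F(T)\le\sum_i\alpha\big(Y_i-T_i\vee t_i(T)\big)_+.
\end{equation}
Here $Y_i-T_i\vee t$ means $Y_i-(T_i\vee t)$.

Under $\rho$, the variables $X_i$ are independent given $\omega'$, and each $\omega_i\setminus\omega_i'$ is a Poisson process of intensity $\eta m$. Let $V$ be the largest point of such a process, or $0$ if it is empty, and define
\[ z(u)=\E\,e^{\alpha(V-u)_+},\qquad u\in[0,\infty]. \]
The upper bound in \eqref{eq:sandwich} gives $\E_\rho[e^{F(Y)-F(T)}\mid\omega']\le\prod_iz(T_i\vee t_i(T))$. Combining this with \eqref{eq:product} and the lower bound in \eqref{eq:sandwich},
\begin{align*}
\D_{\nu\|\pi}(X\mid\omega')&=\D_{\nu\|\rho}(X\mid\omega')-\E[F(Y)-F(T)]+\E\log\E_\rho\big[e^{F(Y)-F(T)}\mid\omega'\big]\\
&\le\sum_i\Big(\D_{\nu\|\rho}(X_i\mid X_{-i},\omega')-\E\,\alpha\big(Y_i-T_i\vee t_i(Y)\big)_++\E\log z(T_i\vee t_i(T))\Big).
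\end{align*}
For a single coordinate, (P2) gives the identity
\[ \D_{\nu\|\pi}(X_i\mid X_{-i},\omega')=\D_{\nu\|\rho}(X_i\mid X_{-i},\omega')-\E\,\alpha\big(Y_i-T_i\vee t_i(Y)\big)_++\E\log z(T_i\vee t_i(Y)). \]
The pairs $(\omega_j,\omega_j')$ are generated from $Y$ coordinatewise, by the same rule under $\nu$ and $\pi$. So by the chain rule, the left side is at most $\D_{\nu\|\pi}(Y_i\mid Y_{-i})$. The function $z$ is nonincreasing and at least $1$. Subtracting the last two displays therefore yields
\begin{equation}\label{eq:split}
\D_{\nu\|\pi}(X\mid\omega')\le\mathcal E+\sum_i\E\big[z(t_i(T))-z(t_i(Y))\big].
\end{equation}

\emph{Bounding the movement of the thresholds.} The density of $V$ on $(0,\infty)$ is at most $2\eta\rho$. For $u,v\ge0$ we have $\rho(u+v)\le\rho(u)e^{-v^2/2}$, and for every $t\ge0$ we have $q_t\ge e^{-c}\rho$. So for all $u>0$ and $t\in[0,\infty]$,
\[ -z'(u)=\alpha\,\E\big[e^{\alpha(V-u)}\one_{V>u}\big]\le2\eta\alpha\,\rho(u)\int_0^\infty e^{\alpha v-v^2/2}\,dv\le C\eta\,q_t(u). \]
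Let $J_i$ be the open interval $(t_i(T),t_i(Y))$. Then $z(t_i(T))-z(t_i(Y))\le C\eta\int_{J_i}q_{t_i(Y)}$.

The interval $J_i$ is determined by $X_{-i}$ and $\omega'_{-i}$. Given these variables, $Y_i$ has law $\nu(\cdot\mid Y_{-i})$, while $q_{t_i(Y)}$ is the density of $\pi(\cdot\mid Y_{-i})$. By Pinsker's inequality and Cauchy--Schwarz,
\[ \sum_i\E\int_{J_i}q_{t_i(Y)}\le\sum_i\P[Y_i\in J_i]+\sqrt{n\mathcal E}. \]

Suppose that $Y_i\in J_i$. Then $Y_i$ is a point of $\omega_i$, and it survives the thinning with conditional probability $1-\eta$. If it does, then $T_i=Y_i$, and (P2) gives $\chi_i(T)=1$ and $\chi_i(Y_+)=0$. On the other hand, $T$ and $Y_+$ differ in at most $\eta n$ coordinates in expectation. So by (P3),
\[ (1-\eta)\sum_i\P[Y_i\in J_i]\le\E\|\chi(T)-\chi(Y_+)\|_1\le2\eta n. \]

Substituting these bounds into \eqref{eq:split} and \eqref{eq:lost}, we get
\[ \KL{\nu}{\pi}\le\frac{\mathcal E}{\eta}+C\big(4\eta n+\sqrt{n\mathcal E}\big). \]
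The lemma follows by taking $\eta=\min\{1/2,\sqrt{\mathcal E/n}\}$, or $\eta\to0$ if $\mathcal E=0$.
\end{proof}

\section{Sampling and Counting Bases}\label{sec:matroid}

In this section we prove Theorem~\ref{thm:matroid}. We may assume that $k\ge1$ and that the matroid has no loops. For $v\in\R^n_{\ge0}$, let $Z(v)=\sum_Bv^B$, where $B$ ranges over bases, and let $\bar\mu_v(B)=v^B/Z(v)$.

Given an integer $K\ge1$, we replace the weights $w$ by sparse random weights $\hat w$.
\begin{enumerate}
\item Draw independent exponential variables $x_e$ with rates $w_e$. Let $B_0$ be the greedy basis for the increasing order of $x$.
\item Let $\tau_e$ be the least $t$ such that $\{f:x_f\le t\}$ spans $e$, and let $u_e=1/(K^3\tau_e)$.
\item Draw independent Poisson variables $N_e$ with means $w_e/u_e$, and let $\hat w=u\cdot(N+K\one_{B_0})$.
\end{enumerate}
This takes two rounds and $O(nk)$ rank queries. Note that $\tau_e=x_e$ for $e\in B_0$. If $\sigma_e$ is the time at which the other elements span $e$, then $\tau_e=x_e\wedge\sigma_e$, and so $\E[w_e\tau_e]=\P[x_e<\sigma_e]=\P[e\in B_0]$. Hence
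\begin{equation}\label{eq:size}
\sum_e\E[w_e\tau_e]=k,
\end{equation}
and the support of $\hat w$ has expected size at most $(K^3+1)k$.

We show that little is lost in either direction.

\begin{lemma}\label{lem:lower}
$\E\log Z(\hat w)\ge\log Z(w)-k/K$.
\end{lemma}

\begin{proof}
Condition on $x$, and let $B\sim\bar\mu_w$ be independent of $N$. Adding $1$ to a Poisson variable size-biases it. So the law of $N+\one_B$ has density $Z(uN)/Z(w)$ with respect to the law of $N$. Since KL-divergence is nonnegative,
\[ \E\log Z(uN+u\one_B)\ge\log Z(w). \]
It remains to show that $Z(uN+u\one_B)\le e^{k/K}Z(\hat w)$ always holds.

Every element $e$ is spanned by the elements $b\in B_0$ with $u_b\ge u_e$. Therefore, for every independent set $I$, the greedy algorithm completes $I$ to a basis by a set $J(I)\subseteq B_0$ that maximizes $u^J$ among all completions $J$. If $|I|=k-j$, then at most $\binom kj\le e^{k/K}K^j$ completions lie in $B$. Expanding the products,
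\[ Z(uN+u\one_B)\le e^{k/K}\sum_I(uN)^I(Ku)^{J(I)}\le e^{k/K}Z(\hat w).\qedhere \]
\end{proof}

\begin{lemma}\label{lem:upper}
On an extension of the probability space, there are random weights $\tilde w$ and a random $\Gamma\ge1$ with $\E\log\Gamma\le2k/K$ such that, for every basis $B$,
\[ \hat w^B\le\Gamma\,\tilde w^B\qquad\text{and}\qquad\E\,\tilde w^B\le e^{4k/K}w^B. \]
\end{lemma}

\begin{proof}
Let $(x',\tau')$ be an independent copy of $(x,\tau)$. Define
\[ s_e=\frac{4\tau'_e}{K(\tau'_e+x_e)^2},\qquad\tilde w=uN+s,\qquad\Gamma=\prod_{e\in B_0}\max\Big\{1,\frac{\tau'_e}{Kx_e},\frac{x_e}{K\tau'_e}\Big\}. \]
For $e\in B_0$, the ratio $Ku_e/s_e=(\tau_e'+x_e)^2/(4K\tau'_ex_e)$ is at most the corresponding factor of $\Gamma$. This gives $\hat w^B\le\Gamma\tilde w^B$.

Averaging over $N$ turns $\tilde w^B$ into $(w+s)^B$. Given $x'$, the variables $s_e$ are independent. Since $x_e$ has density at most $w_e$, they satisfy $\E[s_e\mid x']\le4w_e/K$. This gives the bound on $\E\,\tilde w^B$.

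The same density bound and \eqref{eq:size} give
\[ \sum_e\E\Big(\log\frac{\tau'_e}{Kx_e}\Big)_+\le\sum_e\frac{\E[w_e\tau'_e]}K=\frac kK. \]
For the other part of $\log\Gamma$, let $\opt(x)=\min_B\sum_{e\in B}\log x_e$, which is attained by $B_0$. Then
\[ \sum_{e\in B_0}\Big(\log\frac{x_e}{K\tau'_e}\Big)_+\le\opt(x)-\opt(x\wedge K\tau')=\opt(x)-\opt(x\wedge Kx'). \]
The equality holds because corresponding sublevel sets of $x\wedge K\tau'$ and $x\wedge Kx'$ have the same span. The vector $x\wedge Kx'$ is distributed as $x/(1+1/K)$. So the right side has expectation $k\log(1+1/K)\le k/K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matroid}]
Let $K=\lceil20/\epsilon\rceil$. Restrict the matroid to the support of $\hat w$, which contains the basis $B_0$. Apply Theorem~\ref{thm:main} to the weights $\hat w$ with accuracy $1/(K(K^3+1))$. Each oracle call is one round of at most $n$ rank queries. By \eqref{eq:size}, both errors in Theorem~\ref{thm:main} are at most $k/K$ on average over $\hat w$.

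Let $\nu$ be the conditional law of the output $\hat B$ given $x,x',N$. By the log-sum inequality and Lemmas~\ref{lem:lower} and~\ref{lem:upper},
\begin{align*}
\KL{\law(\hat B)}{\bar\mu_w}&\le\sum_B\E[\nu(B)]\log\frac{\E[\nu(B)]}{\E\,\tilde w^B}+\log Z(w)+\frac{4k}K\\
&\le\E\log\frac{\nu(\hat B)}{\tilde w^{\hat B}}+\log Z(w)+\frac{4k}K\\
&\le\E\,\KL{\nu}{\bar\mu_{\hat w}}+\E\log\Gamma+\E\log\frac{Z(w)}{Z(\hat w)}+\frac{4k}K\ \le\ \frac{8k}K.
\end{align*}

For counting, let $\Delta=\log(Z(\hat w)/Z(w))$. By Lemma~\ref{lem:upper} and the inequality $(\log v)_+\le v$,
\[ \E\Delta_+\le\E\log\Gamma+\frac{4k}K+\E\frac{Z(\tilde w)}{e^{4k/K}Z(w)}\le\frac{6k}K+1. \]
By Lemma~\ref{lem:lower}, $\E|\Delta|=2\E\Delta_+-\E\Delta\le13k/K+2$. The total error is thus at most $16k/K$ when $k\ge K$. For smaller $k$, run the estimator on the direct sum of $K$ copies of the matroid and divide $\log\hat Z$ by $K$.
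\end{proof}

\section{Locality of the Tutte Polynomial}\label{sec:local}

In this section we prove Theorem~\ref{thm:local}. We first replace the greedy algorithm by a local rule.

\begin{lemma}\label{lem:localgreedy}
For all $d\ge1$ and $\zeta>0$ there are a radius $r_0$ and a rule with the following property. Given a $d$-sparse integer matrix $A$ with $n$ ordered columns, the rule decides whether to put a column into a set $\tilde B$ by looking only at its radius-$r_0$ ball and the order within that ball. If $B$ is the greedy basis of the order, then $|\tilde B\triangle B|\le\zeta n$.
\end{lemma}

\begin{proof}
Let $v_e$ be the columns and $k$ the rank. Let $Q_e$ be the sum of $v_fv_f^\top$ over the columns $f$ that precede $e$. Sparsity gives $0\preceq Q_e\preceq AA^\top\preceq d^2I$. For $\lambda\in(0,1/4)$, let
\[ \ell_e=v_e^\top(\lambda I+Q_e)^{-1}v_e\le d^2/\lambda. \]
By the matrix determinant lemma, $\prod_e(1+\ell_e)=\det(I+AA^\top/\lambda)\le(2d^2/\lambda)^k$.

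The number $\lambda\ell_e$ is at least the squared distance from $v_e$ to the span of the earlier columns. Over $e\in B$, these squared distances multiply to the Gram determinant of $B$, which is a positive integer. So $\prod_{e\in B}\lambda\ell_e\ge1$, and therefore
\begin{equation}\label{eq:luck}
\prod_{e\notin B}(1+\ell_e)\cdot\prod_{e\in B}\frac{d^2}{\lambda\ell_e}\le(2d^4)^k.
\end{equation}
Every factor on the left is at least $1$.

Approximate $1/(\lambda+t)$ uniformly on $[0,d^2]$ by a polynomial $f$, depending only on $d$ and $\lambda$, so that $\tilde\ell_e=v_e^\top f(Q_e)v_e$ is within $1$ of $\ell_e$. The value $\tilde\ell_e$ is determined by a ball of bounded radius. Let $\tilde B=\{e:\tilde\ell_e\ge\lambda^{-1/2}\}$. Each $e\in\tilde B\triangle B$ contributes a factor of at least $\lambda^{-1/2}/2$ to \eqref{eq:luck}. Thus
\[ |\tilde B\triangle B|\le\frac{k\log(2d^4)}{\log(\lambda^{-1/2}/2)}, \]
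which is at most $\zeta n$ for small enough $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Assume $\epsilon<1$. Let $\mu(S)=p^{k-\rank(S)}q^{|S|-\rank(S)}$, so that $Z=T(1+p,1+q)$. If $p,q>0$, then $\log\mu$ is an affine function plus a nonnegative multiple of the rank function, and is therefore $M^\natural$-concave \cite{Mur03}. The exchange property passes to the limits $p=0$ and $q=0$.

Since $pq\le1$, we have $\mu(S)=\max_Bp^{|B\setminus S|}q^{|S\setminus B|}$. Hence
\[ \Phi(h)=\max_B\Big\{\sum_{e\in B}(h_e\vee\log p)+\sum_{e\notin B}(h_e+\log q)_+\Big\}. \]
The function $t\mapsto(t\vee\log p)-(t+\log q)_+$ is nondecreasing. So for $h=\alpha y_+-c\one$, the maximum is attained by the greedy basis $B$ for the decreasing order of $y$, and an optimal set is
\[ \{e\in B:h_e>\log p\}\cup\{e\notin B:h_e>-\log q\}. \]
Replacing $B$ by the set $\tilde B$ of Lemma~\ref{lem:localgreedy} gives a locally computed $\tilde\chi$ with $\|\tilde\chi-\chi\|_1\le\zeta n$ almost everywhere.

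Now run the estimator \eqref{eq:estimator} with accuracy $\epsilon/2$, making three substitutions.
\begin{itemize}
\item Use $\tilde\chi$ in the diffusions. By Lemma~\ref{lem:converge}, the error bound is unaffected if $\zeta$ is small.
\item Use $\tilde\chi$ in each $H_j$. By Cauchy--Schwarz, the total change has expected absolute value $O_\epsilon(\sqrt\zeta\,n)$.
\item In $\Phi(-c\one)=k\big((-c)\vee\log p\big)+(n-k)(\log q-c)_+$, replace $k$ by $|\tilde B|$ for a random order. The change is $O_{\epsilon,p,q}(\zeta n)$.
\end{itemize}
For small enough $\zeta$, the expected error is at most $\epsilon n$, provided that $n$ exceeds a constant depending on $\epsilon$.

The estimator is now a sum of one term per column. Each term is computed by a bounded number of applications of a local rule, using independent random variables attached to the columns. Its expectation is therefore a function $\varphi(N_r(e))$, where $r$ and $\varphi$ depend only on $d,\epsilon,p,q$. Taking expectations proves the claimed inequality for large $n$. It follows for all $n$, because replacing a matrix by a block-diagonal sum of copies multiplies both sides by the number of copies.

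For a graph of bounded degree, orient the edges at random, apply the inequality to the signed incidence matrix, and average over orientations. This approximates $\log T(1+p,1+q)$ within $\epsilon|E|$ by a sum of local terms. After division by $|V|$, that sum converges along every Benjamini--Schramm convergent sequence. Since $\epsilon$ is arbitrary, so does $\frac1{|V|}\log T(1+p,1+q)$.
\end{proof}

\end{document}
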